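# Optimal Online Learning with the Movement of a Martingale

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free methods for smooth sets rely on local information, whose error grows with the squared distance from the point where it was collected. This raises the question of how far a no-regret learner has to move. We answer it for every convex set and every norm. Any closed property of a trajectory that all martingales satisfy with high enough probability can be enforced *always*, by a deterministic learner whose regret against an adaptive adversary is optimal up to a constant. Conversely, every no-regret learner can be forced to trace any martingale. It follows that regret decays exponentially in a movement budget until it reaches its unconstrained order. On the Euclidean ball, optimal regret requires only $\Theta(\rho^{-2}\log T)$ displacements of size $\rho$, and quadratic variation $\Theta(\log T\log\log T)$. For gradient descent both quantities grow like $\sqrt T$. We also give an efficient algorithm that nearly attains these bounds, and use it to learn over smooth sets from stale oracle answers.

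## 1 Introduction

Online Gradient Descent (OGD) (Zinkevich, 2003) is usually called stable, because each of its steps has length $O(1/\sqrt T)$. Over longer periods it is not stable. An adversary who reverses the gradient every $2\sqrt T$ rounds drives it across the unit ball $\Omega(\sqrt T)$ times.

This matters whenever a learner depends on costly local information. Levy and Krause (2019) study sets $\{x:h(x)\le0\}$ with $h$ smooth, and replace projections by a few value and gradient queries to $h$. On a set of curvature $\mu$, their procedure handles a displacement $v$ with $\|v\|\le 0.5/\mu$ at an error of $\mu\|v\|^2$. They query afresh in every round. To reuse old answers, one must control how often the learner leaves a ball, and also its squared displacement over *long* intervals.

Both are instances of the $\psi$-variation,

$$V_\psi(x_1,\dots,x_T):=\max_{t_0<t_1<\dots<t_k}\ \sum_{i=1}^k\psi\big(\|x_{t_i}-x_{t_{i-1}}\|\big).\tag{1}$$

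We write $V_p$ when $\psi(r)=r^p$. When $\psi(r)=\mathbf 1\{r>\rho\}$ we write $N_\rho$, the number of *$\rho$-jumps*. The maximum ranges over all subsequences, so a long move cannot be hidden by splitting it into short steps.

Two measures of movement are already understood, and both are expensive. Against an adaptive adversary, $O(\sqrt T)$ regret requires $\Omega(T)$ switches (Chen et al., 2020) and path length $\Omega(\sqrt T)$ (Wang et al., 2021).

**Contribution:** We relate the price of an arbitrary constraint on the trajectory to a martingale tail probability. Let $\mathcal R_T$ be the minimax regret on a set of diameter $D$. Let $\mathcal C$ be any nonempty closed set of trajectories, convex or not. Theorem 3.1 gives a deterministic player that never leaves $\mathcal C$ and has regret at most

$$2\mathcal R_T+5DT\cdot\sup_{\text{martingales }M}\Pr[M\notin\mathcal C].$$

It also gives a lower bound in terms of the probability that a martingale violates $\mathcal C$ by a margin.

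On the Euclidean unit ball, in any dimension, this yields the following worst-case values.

| Measure | OGD | Best possible with $O(\sqrt T)$ regret |
|---|---|---|
| $N_\rho$, $\ T^{-1/4}\le\rho\le1/9$ | $\Theta(\sqrt T/\rho)$ | $\Theta(\rho^{-2}\log T)$ |
| $V_p$, $\ 1\le p<2$ | $\Theta(\sqrt T)$ | $\tilde\Theta(T^{1-p/2})$ |
| $V_2$ | $\Theta(\sqrt T)$ | $\Theta(\log T\log\log T)$ |
| $V_p$, $\ p>2$ | $\Theta(\sqrt T)$ | $\Theta(\log T)$ |

The general player solves a fixed point problem in each round, and we do not claim that it is efficient. We therefore give an explicit algorithm for any strongly convex regularizer. It attains every entry of the last column, except that its bound on $V_2$ is $O(\log^2T)$. Over smooth sets it yields a feasible projection-free method, in any norm, for which oracle answers that are $\tau$ rounds old cost only an additive $O(\tau\log^2T)$.

**Related work:** Projection-free methods with separation or first order access to the constraint were developed further by Mhammedi (2022, 2024) and Hutchinson and Alizadeh (2025). These methods consult the oracle in every round. Tight dimension-free rates for linear optimization oracles appear in Weibel et al. (2026).

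With $S$ switches the minimax regret is $\Theta(T/\sqrt S)$ (Chen et al., 2020). With path length $1\le S\le\sqrt T$ it is $\Theta(T/S)$ (Wang et al., 2021). These are the closest results to ours, and we recover both lower bounds. Against oblivious adversaries, randomization reduces the number of switches to order $\sqrt T$ (Kalai and Vempala, 2005; Sherman and Koren, 2021).

Equivalences between regret bounds and martingale inequalities appear in Srebro et al. (2011), Rakhlin and Sridharan (2017) and Foster et al. (2017). They characterize attainable regret bounds, whereas we characterize attainable trajectories. Posterior martingales and concave value functions come from repeated games (Aumann and Maschler, 1995), and Bayesian duality is a standard tool for regret (Abernethy et al., 2009; Bubeck et al., 2015). Our fixed point step adapts the idea behind deterministic calibration (Kakade and Foster, 2004) and defensive forecasting (Vovk et al., 2005). The variation of martingales was studied by Taylor (1972), Lépingle (1976) and Pisier and Xu (1988).

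## 2 Setting and Preliminaries

**Notation:** $\|\cdot\|$ is any norm on $\mathbb R^d$, with dual $\|\cdot\|_*$. The set $\mathcal K$ is convex and compact, with diameter $D>0$. A vector $g$ *norms* $v$ if $\|g\|_*\le1$ and $g\cdot v=\|v\|$. We fix one such $g$ for each $v$. Cost functions $\psi:[0,\infty)\to[0,\infty)$ are nondecreasing and left-continuous, with $\psi(0)=0$. Hence $V_\psi$ is lower semicontinuous (lsc).

**Online Learning:** In round $t$ the player picks $x_t\in\mathcal K$. The adversary sees $x_t$, picks a convex loss, and reveals a subgradient $g_t$ at $x_t$ with $\|g_t\|_*\le1$. We work with

$$\mathrm{Regret}_T:=\max_{u\in\mathcal K}\sum_{t=1}^Tg_t\cdot(x_t-u)\ \in[-DT,DT].$$

This bounds the usual regret from above. It equals the usual regret for linear losses, which are the only ones our lower bounds use. Players are deterministic unless stated otherwise.

For $\mathcal C\subseteq\mathcal K^T$, let $\mathcal R_T(\mathcal C)$ be the infimum of the worst-case regret over players whose trajectory $(x_1,\dots,x_T)$ always lies in $\mathcal C$. We set $\mathcal R_T:=\mathcal R_T(\mathcal K^T)$.

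**Martingales:** A *martingale* is a finite sequence of $\mathcal K$-valued random variables, each taking finitely many values, with $\mathbb E[M_{t+1}\mid M_1,\dots,M_t]=M_t$. The first term may be random.

**Preliminaries:**

**Definition 2.1.** *A trajectory $x\in\mathcal K^T$ $\varepsilon$-traces a sequence $y_1,\dots,y_n$ if there are times $t_1\le\dots\le t_n$ with $\|x_{t_i}-y_i\|\le\varepsilon$ for all $i$. The escape probabilities of $\mathcal C$ are*

$$\delta(\mathcal C):=\sup_M\Pr[M\notin\mathcal C],\qquad \delta_\varepsilon(\mathcal C):=\sup_M\Pr[\text{no }x\in\mathcal C\ \varepsilon\text{-traces }M].$$

*The first supremum is over martingales of length $T$, and the second is over martingales of any length.*

For a budget $\mathcal C=\{V_\psi\le S\}$, a sequence of length $T$ is $0$-traced by a member of $\mathcal C$ exactly when it belongs to $\mathcal C$. Thus $\delta_\varepsilon$ measures escape by a margin of $\varepsilon$.

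**Lemma 2.1** (Fan, 1972)**.** *Let $\phi:\mathcal K\times\mathcal K\to\mathbb R$ be lsc in its first argument and concave in its second. If $\phi(x,x)\le v$ for all $x$, then some $x\in\mathcal K$ satisfies $\phi(x,u)\le v$ for all $u\in\mathcal K$.*

## 3 From Martingales to Players

We first describe the idea. Suppose the losses were drawn from a known distribution. The player could then play the posterior mean of the best point in hindsight. This trajectory is a martingale, and its expected regret is at most its expected path length.

Minimax duality would turn this into a randomized player facing an oblivious adversary. Averaging out the randomness, however, destroys nonconvex constraints such as a bound on $N_\rho$. We use a fixed point in each round instead. A large penalty then converts "with high probability" into "always", because the regret cannot fall below $-DT$.

**Theorem 3.1.** *For every nonempty closed $\mathcal C\subseteq\mathcal K^T$ and every $\varepsilon>0$,*

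$$\max\big\{\mathcal R_T,\ \varepsilon T\,\delta_\varepsilon(\mathcal C)\big\}\ \le\ \mathcal R_T(\mathcal C)\ \le\ 2\mathcal R_T+5DT\,\delta(\mathcal C).$$

*The lower bound $\varepsilon T\delta_\varepsilon(\mathcal C)$ also holds for the expected regret of randomized players that stay in $\mathcal C$.*

**Example: two experts.** Let $\mathcal K=[0,1]$. A *change of mind* is a passage from below $1/3$ to above $2/3$, or back. Let $\mathcal C_k$ allow at most $k$ of them. By the maximal inequality, a martingale completes each further passage with conditional probability at most $1/2$. So $\delta(\mathcal C_k)\le2^{-k-1}$.

For the converse, take $\varepsilon=1/(18(k+1))$ and $a=1/3-2\varepsilon$. A martingale can alternate between $a$ and $1-a$, surviving each step with probability $a/(1-a)\ge(1-9\varepsilon)/2$, and otherwise stopping at the nearer endpoint. Hence $\delta_\varepsilon(\mathcal C_k)\ge2^{-k-2}$. Since $\mathcal R_T\le\sqrt T/2$,

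$$\frac{T\,2^{-k}}{72(k+1)}\ \le\ \mathcal R_T(\mathcal C_k)\ \le\ \sqrt T+3T\,2^{-k}.$$

Thus $(\frac12+o(1))\log_2T$ changes of mind are necessary and sufficient for $O(\sqrt T)$ regret.

### 3.1 Proof of Theorem 3.1

The upper bound rests on two lemmas, which we prove afterwards.

**Lemma 3.1.** *Let $\Gamma:\mathcal K^T\to\mathbb R$ be bounded and lsc, and define*

$$v:=\sup_M\ \mathbb E\Big[\sum_{t=1}^T\|M_{t+1}-M_t\|+\Gamma(M_1,\dots,M_T)\Big].$$

*Then some player guarantees $\mathrm{Regret}_T+\Gamma(x_1,\dots,x_T)\le v$ on every gradient sequence.*

**Lemma 3.2.** *Every martingale satisfies $\mathbb E\sum_{t=1}^T\|M_{t+1}-M_t\|\le2\mathcal R_T$.*

*Proof of Theorem 3.1.* **Upper bound.** If $\delta(\mathcal C)>1/2$, play any fixed member of $\mathcal C$. Otherwise apply Lemma 3.1 to $\Gamma(x)=5DT\cdot\mathbf 1\{x\notin\mathcal C\}$, which is lsc because $\mathcal C$ is closed. Here $v\le DT+2.5DT$, so the player always has

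$$\Gamma(x)\le v-\mathrm{Regret}_T\le4.5DT.$$

This forces $\Gamma(x)=0$, that is, $x\in\mathcal C$. By Lemma 3.2 the regret is at most $v\le2\mathcal R_T+5DT\delta(\mathcal C)$.

**Lower bound.** Clearly $\mathcal R_T(\mathcal C)\ge\mathcal R_T$. Fix a player that stays in $\mathcal C$, and condition on its random bits if it has any.

The adversary draws a martingale $M_1,\dots,M_n$ and keeps a pointer $i$, initially $1$. After seeing $x_t$, it advances the pointer for as long as $i\le n$ and $\|x_t-M_i\|\le\varepsilon$. Call the resulting value $i_t$. If $i_t\le n$, it chooses $g_t$ to norm $x_t-M_{i_t}$. Otherwise it chooses $g_t=0$.

For $i\le n$, the event $\{i_t=i\}$ is determined by $M_1,\dots,M_i$, and so is $g_t$ on this event. Therefore $\mathbb E[\mathbf 1\{i_t=i\}\,g_t\cdot(M_i-M_n)]=0$. Comparing with $u=M_n$ gives

$$\mathbb E\,\mathrm{Regret}_T\ \ge\ \mathbb E\sum_{t:\,i_t\le n}\|x_t-M_{i_t}\|\ \ge\ \varepsilon T\,\Pr[i_T\le n].$$

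If $i_T>n$, the player's trajectory $\varepsilon$-traces $M$. So $i_T\le n$ whenever no member of $\mathcal C$ does. Taking the supremum over $M$ completes the proof. □

#### 3.1.1 Proof of Lemma 3.1

For a history $H=(x_1,\dots,x_t)$ with $0\le t\le T$, and for $u\in\mathcal K$, define

$$F_H(u):=\sup\ \mathbb E\Big[\sum_{i=t+1}^T\|M_{i+1}-M_i\|+\Gamma(H,M_{t+1},\dots,M_T)\Big].$$

The supremum is over martingales $M_{t+1},\dots,M_{T+1}$ with mean $u$. For $t\ge1$, define $W_H(u)$ in the same way, with $\|M_{t+1}-x_t\|$ added inside the expectation. Write $(H,x)$ for $H$ extended by $x$. We need three facts.

**(a)** *$W_{(H,x)}(u)$ is concave in $u$ and lsc in $x$.* A mixture of martingale laws is a martingale law, and both the mean and the objective are linear in the law. This gives concavity. For a fixed martingale, the objective is a finite convex combination of lsc functions of $x$. The admissible martingales do not depend on $x$, and a supremum of lsc functions is lsc.

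**(b)** *$W_{(H,x)}(x)\le F_H(x)$.* Placing the constant $x$ in front of a martingale with mean $x$ gives another martingale with mean $x$. The two objectives then coincide.

**(c)** *$W_{(H,x)}(u)\ge F_{(H,x)}(u)+\|u-x\|$.* This is Jensen's inequality applied to the added term.

Let $r_t(u):=\sum_{i\le t}g_i\cdot(x_i-u)$. The player maintains the invariant

$$r_t(u)+F_{(x_1,\dots,x_t)}(u)\le v\qquad\forall u\in\mathcal K.\tag{2}$$

It holds for $t=0$ by the definition of $v$. Suppose it holds for $H=(x_1,\dots,x_{t-1})$, and let

$$\phi(x,u):=r_{t-1}(u)+W_{(H,x)}(u).$$

By (b) and Eq. (2), $\phi(x,x)\le v$ for all $x$. Since $r_{t-1}$ is affine, (a) lets us apply Lemma 2.1. The player picks $x_t$ such that $\phi(x_t,u)\le v$ for all $u$. Whatever $g_t$ follows, (c) gives

$$r_t(u)+F_{(H,x_t)}(u)\le r_{t-1}(u)+\|x_t-u\|+F_{(H,x_t)}(u)\le\phi(x_t,u)\le v.$$

So Eq. (2) is preserved. At $t=T$ the function $F_H$ is the constant $\Gamma(H)$, and the lemma follows. □

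#### 3.1.2 Proof of Lemma 3.2

Fix any player, and let $g_t$ norm $x_t-M_{t+1}$. Then $x_t$ is a function of $M_1,\dots,M_t$, and $g_t$ is a function of $M_1,\dots,M_{t+1}$. Comparing with $u=M_{T+1}$ gives

$$\mathbb E\,\mathrm{Regret}_T\ge\sum_t\mathbb E\|x_t-M_{t+1}\|.$$

By Jensen's inequality, $\mathbb E\|x_t-M_t\|\le\mathbb E\|x_t-M_{t+1}\|$. Hence $\mathbb E\|M_{t+1}-M_t\|\le2\,\mathbb E\|x_t-M_{t+1}\|$. Sum over $t$ and take the infimum over players. □

## 4 Regret Guarantees

We now specialize to budgets on the variation in Eq. (1). We state the results first, and prove them in Sections 4.4–4.8.

### 4.1 Movement Budgets

Let $m_\psi(n)$ be the least $m\ge0$ such that $\Pr[V_\psi(M)>m]\le1/2$ for all martingales of length $n$. Let $m_\psi(\infty):=\sup_nm_\psi(n)$. In every geometry, this median sets the scale on which regret decays exponentially.

**Theorem 4.1.** *Let $S\ge0$, $\varepsilon>0$ and $\psi(D)>0$. Then*

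$$\mathcal R_T(\{V_\psi\le S\})\ \le\ 2\mathcal R_T+10DT\cdot2^{-S/(m_\psi(T)+\psi(D))}.$$

*Let $\tilde\psi(r):=\psi((r/2-2\varepsilon)_+)$. If $m_{\tilde\psi}(\infty)>0$, then*

$$\mathcal R_T(\{V_\psi\le S\})\ \ge\ \tfrac14\,\varepsilon T\cdot4^{-S/m_{\tilde\psi}(\infty)}.$$

Each variation inequality for martingales thus gives a guarantee for an optimal learner, at the cost of one logarithm. For example, martingales in the unit ball of $\ell_q$ satisfy $\mathbb EV_p=O_{p,q}(1)$ when $p>q\ge2$ (Lépingle, 1976; Pisier and Xu, 1988). On that ball, regret $3\mathcal R_T$ is therefore compatible with $V_p=O_{p,q}(\log T)$ in every dimension.

The next theorem treats the two standard geometries.

**Theorem 4.2.** *Fix $C\ge3$ and $p\ge1$. Let $T$ be large and $T^{-1/4}\le\rho\le1/9$. Hidden constants depend only on $C$ and $p$.*

*(a) Let $\mathcal K$ be the Euclidean unit ball in any dimension. Among players with regret at most $C\sqrt T$, the smallest worst-case value of $N_\rho$ is $\Theta(\rho^{-2}\log T)$. The smallest worst-case value of $V_p$ is*

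$$\tilde\Theta(T^{1-p/2})\ \text{ if }p<2,\qquad\Theta(\log T\log\log T)\ \text{ if }p=2,\qquad\Theta(\log T)\ \text{ if }p>2.$$

*(b) Let $\mathcal K$ be the simplex on $d\ge2$ experts with the $\ell_1$ norm, where $\ln d\le T^{1/4}$. Among players with regret at most $C\sqrt{T\ln d}$, the smallest worst-case value of $N_\rho$ is $\Theta(\rho^{-2}\log d\,\log T)$.*

For a fixed set, martingales also determine the leading constant.

**Proposition 4.1.** *Fix $\mathcal K$, the norm and $p>2$, and let*

$$\lambda:=\liminf_{S\to\infty}\ -\tfrac1S\ln\sup_M\Pr[V_p(M)>S].$$

*Then $0<\lambda<\infty$, and the infimum of the budgets $S$ with $\mathcal R_T(\{V_p\le S\})\le3\mathcal R_T$ is $(1+o(1))\ln T/(2\lambda)$.*

### 4.2 An Efficient Player

Let $\Psi:\mathcal K\to[0,B]$ be continuous and $1$-strongly convex with respect to $\|\cdot\|$. This implies $D^2\le8B$. Define

$$\Phi(\theta):=\max_{x\in\mathcal K}\{\theta\cdot x-\Psi(x)\}.$$

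The maximizer is $\nabla\Phi(\theta)$, and $\Phi$ is $1$-smooth with respect to $\|\cdot\|_*$. The usual choices give $B=1/2$ on the Euclidean ball and $B=\ln d$ on the simplex. In both cases $\nabla\Phi$ costs $O(d)$ operations.

**Algorithm description:** Algorithm 1 follows the regularized leader, with extra weight on recent gradients. Level $j$ adds weight $w_j$ to the gradients seen since its last reset, and it resets after moving a distance $\rho_j$. Each such move earns negative regret of order $w_j\rho_j^2/\eta$. Once enough has been earned, the algorithm can afford to restart with half the learning rate.

---

**Algorithm 1** Nested Restarts

**Input:** radii $\rho_j=2^{1-j}\rho_1$ with $\rho_1\le D/2$, and weights $w_j>0$ with $\sum_jw_j\le1$, for $j=1,\dots,J$

**For** epochs $k=0,1,\dots$, until $T$ rounds have been played:

- Set $\eta=2^{-k}\sqrt{B/T}$, $\ E=0$, $\ G_0=\dots=G_J=0$ and $z_1=\dots=z_J=\nabla\Phi(0)$. Below, $\theta_j$ always denotes $-\eta\big(G_0+\sum_{i=1}^jw_iG_i\big)$.
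- **While** $E<48B$:
  1. Play $x_t=\nabla\Phi(\theta_J)$, and add $g_t$ to each of $G_0,\dots,G_J$.
  2. **If** $\|\nabla\Phi(\theta_j)-z_j\|>\rho_j$ for some $j\ge1$, **then** the smallest such $j$ *fires*. Add $w_j\rho_j^2$ to $E$. For all $i\ge j$, set $G_i=0$ and $z_i=\nabla\Phi(\theta_{j-1})$.

---

**Theorem 4.3.** *Let $T\ge2$. Algorithm 1 has $\mathrm{Regret}_T\le2\sqrt{BT}$. Define*

$$L:=\log_2\big(4-\mathrm{Regret}_T/\sqrt{BT}\big)\le\log_2\big(4+\sqrt{8T}\big).$$

*(a) For $\rho\le D$, the choice $J=1$, $w_1=1$, $\rho_1=\rho/4$ gives $N_\rho=O(BL/\rho^2)$.*

*(b) The choice $J=\lceil\frac12\log_2T\rceil$, $\rho_j=2^{-j}D$, $w_j=\frac1{2J}+\frac1{4j^2}$ gives, for all $p\ge1$ at once,*

$$V_p=O_p(BD^{p-2}L)\ \text{ if }p>2,\qquad V_p=O_p\big(BD^{p-2}L\,T^{1-p/2}\log T\big)\ \text{ if }p\le2.$$

The factor $L$ is large only when the player beats every fixed point by a wide margin. For instance, suppose both sides of a convex-concave zero-sum game run version (a) with the same $B$. Their regrets have a nonnegative sum, so $L\le\log_26$, and each side makes $O(B/\rho^2)$ jumps regardless of $T$.

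### 4.3 Applications: Smooth Constraints

Let $\mathcal K$ be a simple set with a regularizer as above. The player must now stay in

$$\mathcal F:=\{x\in\mathcal K:\ h_i(x)\le0,\ i=1,\dots,n\}.$$

Each $h_i$ is convex and $\beta$-smooth on $\mathcal K$, with $\|\nabla h_i\|_*\le\Lambda$. A point $x_0\in\mathcal K$ and a margin $\sigma>0$ with $h_i(x_0)\le-\sigma$ for all $i$ are known. Put $\kappa:=1+\Lambda D/\sigma$.

In round $t$ the player posts a query point $y_t\in\mathcal K$. For each $i$, it is only guaranteed to know $h_i(y_s)$ and $\nabla h_i(y_s)$ for some index $s=s(i,t)\in[\max(1,t-\tau),t]$. The adversary chooses these indices, and the integer $\tau\ge1$ is unknown.

**Theorem 4.4.** *There is a player that always plays in $\mathcal F$, never projects onto $\mathcal F$, and has regret against $\mathcal F$ at most*

$$2\kappa\sqrt{BT}+O\Big(\frac{\beta DB}{\sigma}\,\tau\log^2T\Big).$$

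*Each round costs $O(\log T)$ evaluations of $\nabla\Phi$ and $O(n+\log T)$ vector operations and norm evaluations.*

The $\sqrt T$ rate therefore survives any mixture of delayed and skipped queries with $\tau\le\sqrt T/\log^2T$. The same argument with OGD gives a term of order $\tau^2$, which allows only $\tau\le T^{1/4}$. Evaluating a single constraint per round, in cyclic order after one initial pass, corresponds to $\tau=n$. Unlike Levy and Krause (2019), we need a strictly feasible point, and $\kappa$ takes the place of their factor $1+\mu D$.

### 4.4 Proof of Theorem 4.1

**Upper bound.** Let $m=m_\psi(T)$, and fix a martingale of length $T$. Set $\sigma_0=1$. Let $\sigma_{k+1}$ be the first $t$ with $V_\psi(M_{\sigma_k},\dots,M_t)>m$, or $\infty$ if there is none. Conditioned on the past up to $\sigma_k$, the remaining sequence is a martingale, which we may pad to length $T$. Hence $\Pr[\sigma_k<\infty]\le2^{-k}$.

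If $\sigma_k=\infty$, the sequence splits into at most $k$ runs $[\sigma_i,\sigma_{i+1})$, each with variation at most $m$. In any subsequence, at most $k-1$ increments connect different runs, and each costs at most $\psi(D)$. Therefore

$$\Pr\big[V_\psi(M)>k(m+\psi(D))\big]\le2^{-k}.\tag{3}$$

Take $k=\lfloor S/(m+\psi(D))\rfloor$ and apply Theorem 3.1 to the closed set $\{V_\psi\le S\}$.

**Lower bound.** Let $0<a<m_{\tilde\psi}(\infty)$. Some martingale $M_1,\dots,M_n$ has $\Pr[V_{\tilde\psi}(M)>a]>1/2$. By conditioning on its first term we may assume that $M_1=z$ is constant.

Build a longer martingale as follows. Run $Y_i=(z+M_i)/2$ for $i=1,\dots,n$. Then move to $z$ or to $M_n$, each with probability $1/2$. At $M_n$, stop moving. At $z$, begin an independent copy. Use at most $k=\lfloor S/a\rfloor+1$ copies.

With probability at least $4^{-k}$, all $k$ copies are run and each has $V_{\tilde\psi}(M)>a$. Two points within $\varepsilon$ of $Y_i$ and $Y_j$ are at distance at least $\|M_i-M_j\|/2-2\varepsilon$. On this event, any trajectory that $\varepsilon$-traces the long martingale therefore has $V_\psi>ka>S$. So $\delta_\varepsilon\ge4^{-S/a-1}$. Apply Theorem 3.1 and let $a\uparrow m_{\tilde\psi}(\infty)$. □

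### 4.5 Proof of Proposition 4.1

For fixed $\mathcal K$ we have the standard rate $\mathcal R_T=\Theta(\sqrt T)$. Lépingle's inequality, applied to each coordinate, bounds $\mathbb EV_p(M)$ uniformly over martingales. Eq. (3) then gives $\lambda>0$. The construction of Section 4.4, applied to a single symmetric step, gives $\lambda<\infty$. The upper bound on the budget follows from Theorem 3.1, since $\delta(\{V_p\le S\})\le e^{-(\lambda-o(1))S}$.

For the lower bound fix $\gamma\in(0,1)$. Choose $a\ge\gamma^{-1}\ln(1/\gamma)$ and a martingale $M$ with constant first term $z$ such that $\Pr[V_p(M)>a]\ge e^{-(\lambda+\gamma)a}$. Repeat the construction with $Y=\gamma z+(1-\gamma)M$, returning to $z$ with probability $\gamma$.

A copy has $V_p(M)>a$ and then returns with probability at least $e^{-(\lambda+2\gamma)a}$. Since $M$ has finitely many paths, there is an $\varepsilon>0$, independent of $T$, such that $\varepsilon$-tracing such a copy requires variation at least $(1-\gamma)^pa$. Theorem 3.1 gives

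$$\mathcal R_T(\{V_p\le S\})\ge\varepsilon T\exp\Big(-(\lambda+2\gamma)\big(S(1-\gamma)^{-p}+a\big)\Big).$$

Regret $O(\sqrt T)$ thus forces $S\ge(1-\gamma)^p(\frac12\ln T-O(1))/(\lambda+2\gamma)$. Let $T\to\infty$ and then $\gamma\to0$. □

### 4.6 Proof of Theorem 4.2

**Upper bounds.** All but one follow from Theorem 4.3. The remaining bound, on $V_2$, follows from Theorem 4.1, the estimate $\mathcal R_T\le\sqrt T$, Markov's inequality and the next lemma.

**Lemma 4.1.** *Martingales of length $T\ge16$ in the Euclidean unit ball satisfy $\mathbb EV_2(M)=O(\log\log T)$, uniformly in the dimension.*

*Proof.* We follow the covering argument of Taylor (1972), with a dimension-free tail bound as in Kallenberg and Sztencel (1991).

Condition on $M_1$. Sample each $M_{t+1}$ from its conditional law using the increment of a Brownian motion over $[t,t+1]$. Let $X_s$ be the conditional mean of $M_T$ given the Brownian path up to time $s$. Then $X$ is a continuous martingale in the ball, with $X_t=M_t$ at integer times. Let $Q_s$ be the sum of the bracket processes of its coordinates, so that $\mathbb EQ_T\le1$.

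For $h\in(0,1]$ and an integer $i\ge0$, let $\zeta$ be the first time $Q$ reaches $ih$. Define

$$Z_{i,h}:=\sup\{\|X_s-X_\zeta\|^2:\ s\ge\zeta,\ Q_s\le(i+2)h\},$$

with $Z_{i,h}=0$ if $Q_T<ih$.

The Hessian of $\cosh(\xi\|x\|)$ is at most $\xi^2\cosh(\xi\|x\|)I$. By Itô's formula, $\cosh(\xi\|X_s-X_\zeta\|)\,e^{-\xi^2(Q_s-Q_\zeta)/2}$ is a nonnegative supermartingale. The maximal inequality with $\xi=\sqrt y/(2h)$ gives

$$\Pr[Z_{i,h}\ge y]\le2e^{-y/(4h)}\Pr[Q_T\ge ih].$$

Integrate over $y$, and use $\sum_ih\Pr[Q_T\ge ih]\le h+\mathbb EQ_T\le2$. For every $A>0$ we get

$$\mathbb E\sum_i(Z_{i,h}-Ah)_+\le16e^{-A/4}.\tag{4}$$

Let $\ell=\lceil2\log_2T\rceil$, $h_0=2^{-\ell}$ and $A=4\ln\ell$. Take a subsequence attaining $V_2(M)$. For an increment from time $s$ to time $t$, put $q=Q_t-Q_s$. There are three cases.

- If $q>1$, the squared increment is at most $4\le4q$.
- If $h_0<q\le1$, take the power of two $h$ with $h/2<q\le h$, and let $i=\lfloor Q_s/h\rfloor$. The squared increment is at most $4Z_{i,h}\le8Aq+4(Z_{i,h}-Ah)_+$. At most two increments share a pair $(i,h)$, and $h$ takes $\ell$ values.
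- If $q\le h_0$, the squared increment is at most $4\max_iZ_{i,h_0}\le4Th_0+4\sum_i(Z_{i,h_0}-Th_0)_+$. There are at most $T$ such increments.

The values $q$ sum to at most $Q_T$. By Eq. (4),

$$\mathbb EV_2(M)\le8A+128\,\ell e^{-A/4}+4+64Te^{-T/4}=O(\log\log T).\qquad\square$$

**Lower bounds on the ball.** For an integer $q\ge1$, let $W^q$ be the walk that starts at $0$, takes $q^2$ independent steps $\pm1/(2q)$, and is frozen on reaching $\pm1$. By Kolmogorov's inequality, it is never frozen with probability at least $3/4$. We place it on a diameter of the ball.

For $N_\rho$, take $\varepsilon=\rho/2$, so that $\tilde\psi(r)=\mathbf 1\{r>4\rho\}$. With $q=\lfloor1/(9\rho)\rfloor$, the walk shows that $m_{\tilde\psi}(\infty)\ge q^2$. By Theorem 4.1, for any $\rho\le1/9$, a player with regret at most $C\sqrt T$ has in the worst case

$$N_\rho\ \ge\ q^2\log_4\frac{\rho\sqrt T}{8C}.$$

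This proves the bound on $N_\rho$. Since $V_p\ge\rho^pN_\rho$, the choice $\rho=1/9$ settles $p>2$, and the choice $\rho=32C/\sqrt T$ settles $p<2$.

For $p=2$, take $\varepsilon=T^{-1/4}$ and $q=\lfloor T^{1/4}/16\rfloor$. Every nonzero increment $r$ of $W^q$ is at least $8\varepsilon$, so $\tilde\psi(r)\ge r^2/16$. Lewko and Lewko (2015) show that the first $n$ steps of the simple $\pm1$ walk satisfy $V_2/(2n\ln\ln n)\to1$ almost surely. Hence $V_{\tilde\psi}(W^q)\ge\frac1{64}\ln\ln q^2$ with probability at least $3/4-o(1)$. Theorem 4.1 now gives $V_2=\Omega(\log T\log\log T)$.

**Lower bound on the simplex.** Identify $2^b$ of the experts with $\{\pm1\}^b$, where $b=\lfloor\log_2d\rfloor$. We run a martingale of product distributions in $b$ stages. In stage $i$, the earlier bits are fixed, the later bits are uniform, and the mean of bit $i$ follows a fresh copy of $W^q$ with $q=\lfloor1/(9\rho)\rfloor$. The stage ends by sampling bit $i$.

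Each step of the walk has $\ell_1$ length $1/(2q)>4\rho$. By Markov's inequality, with probability at least $5/8$, at least $b/3$ of the walks are never frozen. For $\varepsilon=\rho/2$ this gives $m_{\tilde\psi}(\infty)\ge bq^2/3$. Theorem 4.1 yields

$$N_\rho\ge\frac{bq^2}3\log_4\frac{\rho\sqrt T}{8C\sqrt{\ln d}}=\Omega(\rho^{-2}\log d\,\log T).\qquad\square$$

**Remark.** Tracing an unfrozen $W^q$ within $1/(8q)$ takes at least $q^2$ switches and path length at least $q/4$. By Theorem 3.1, a player restricted to less than either has regret at least $3T/(32q)$. Up to constants, this recovers the lower bounds of Chen et al. (2020) and Wang et al. (2021), already in dimension one.

### 4.7 Proof of Theorem 4.3

**An inequality for $\Phi$.** Strong convexity of $\Psi$ gives

$$\Phi(\theta)-\Phi(\theta')-\nabla\Phi(\theta')\cdot(\theta-\theta')\ge\tfrac12\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|^2.$$

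Let $c\in[0,1]$ and $\theta'=c\omega+(1-c)\alpha$. Average this inequality over $\theta=\omega$ and $\theta=\alpha$ with weights $c$ and $1-c$. Since $cr^2+(1-c)s^2\ge c(1-c)(r+s)^2$, we obtain

$$c\,\Phi(\omega)+(1-c)\Phi(\alpha)-\Phi(\theta')\ \ge\ \tfrac{c(1-c)}2\|\nabla\Phi(\omega)-\nabla\Phi(\alpha)\|^2.\tag{5}$$

**One epoch.** The resets of $G_j$ cut the epoch into *level-$j$ blocks*. These refine the blocks of level $j-1$, and the whole epoch is the single block of level $0$. Put $a_j=1+w_1+\dots+w_j\in[1,2]$. For a level-$j$ block $I$, let $\alpha_I$ be the value of $\theta_j$ at its start, and let $v_I=-\eta\sum_{t\in I}g_t$. Define

$$P_j:=\sum_{I\text{ of level }j}\frac{\Phi(\alpha_I+a_jv_I)-\Phi(\alpha_I)}{a_j}.$$

Let $j\ge1$. At the start of a level-$j$ block $I$ we have $\theta_{j-1}=\theta_j=\alpha_I$. During $I$ these vectors move by $a_{j-1}v_I$ and $a_jv_I$ respectively. Resets of levels $j$ and higher do not change $\theta_{j-1}$. Telescoping inside each block of level $j-1$ therefore gives

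$$P_{j-1}=\sum_{I\text{ of level }j}\frac{\Phi(\alpha_I+a_{j-1}v_I)-\Phi(\alpha_I)}{a_{j-1}}.$$

Apply Eq. (5) with $\alpha=\alpha_I$, $\omega=\alpha_I+a_jv_I$ and $c=a_{j-1}/a_j$, and divide by $a_{j-1}$. This yields

$$P_j-P_{j-1}\ \ge\ \frac{w_j}{2a_j^2}\sum_{I\text{ of level }j}\|\nabla\Phi(\alpha_I+a_jv_I)-\nabla\Phi(\alpha_I)\|^2.$$

If $I$ ends because level $j$ fires, its term in the sum exceeds $\rho_j^2$. Summing over $j$ gives $P_J-P_0\ge E/8$.

By smoothness of $\Phi$ and $\eta^2T\le B$, we have $P_J\le-\eta\sum_tg_t\cdot x_t+B$. By the definition of $\Phi$, we have $P_0\ge-\eta\sum_tg_t\cdot u-B$ for every $u\in\mathcal K$. Hence, over the rounds of the epoch,

$$\sum_tg_t\cdot(x_t-u)\ \le\ \frac{2B-E/8}{\eta}.$$

**All epochs.** A completed epoch $i$ has $E\ge48B$, so it contributes at most $-4\cdot2^i\sqrt{BT}$. The last epoch $k$ contributes at most $2\cdot2^k\sqrt{BT}$. Thus

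$$\mathrm{Regret}_T\le(4-2^{k+1})\sqrt{BT}.$$

This proves the regret bound, and shows that there are $k+1\le L$ epochs. The stated bound on $L$ follows from $\mathrm{Regret}_T\ge-DT$ and $D^2\le8B$.

Each firing adds at most $D^2/4\le2B$ to $E$, so $E\le50B$ in every epoch. If level $j$ fires $n_j$ times in total, then

$$\sum_jw_j\rho_j^2n_j\le50BL.\tag{6}$$

**Movement.** At the start of every round, $\|\nabla\Phi(\theta_j)-z_j\|\le\rho_j$ for all $j$. Moreover, $z_{j+1}$ is the value of $\nabla\Phi(\theta_j)$ at the start of some round in the current level-$j$ block. Hence $\|z_{j+1}-z_j\|\le\rho_j$, and

$$\|x_t-z_j\|\le\rho_j+\dots+\rho_J\le2\rho_j.$$

An increment longer than $4\rho_j$ must therefore connect different level-$j$ blocks, so

$$N_{4\rho_j}\le L+\sum_{i\le j}n_i.$$

Together with Eq. (6), this proves (a).

For (b), group the increments by the interval $(4\rho_j,8\rho_j]$ that contains their length. The remaining ones have length at most $4\rho_J\le4D/\sqrt T$. Thus

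$$V_p\le T(4\rho_J)^p+\sum_j(8\rho_j)^pN_{4\rho_j}=O_p\Big(D^pT^{1-p/2}+D^pL+\sum_i\rho_i^pn_i\Big).$$

By Eq. (6), the last sum is at most $50BL\max_i\rho_i^{p-2}/w_i$. For $p>2$ the maximum is $O_p(D^{p-2})$, because $w_i\ge1/(4i^2)$. For $p\le2$ it is at most $2J\rho_J^{p-2}=O(D^{p-2}T^{1-p/2}\log T)$. □

### 4.8 Proof of Theorem 4.4

We use a surrogate loss in the manner of Cutkosky and Orabona (2018) and Mhammedi (2022). Let $y_t$ be the iterates of Algorithm 1, with the parameters of Theorem 4.3(b). Let $\ell_{i,t}$ be the linearization of $h_i$ at $y_{s(i,t)}$. The player computes

$$U_t:=\max_i\Big(\ell_{i,t}(y_t)+\frac\beta2\|y_t-y_{s(i,t)}\|^2\Big)_+\qquad\text{and plays}\qquad x_t:=\frac{\sigma y_t+U_tx_0}{\sigma+U_t}.$$

Smoothness gives $h_i(y_t)\le U_t$, and convexity then gives $h_i(x_t)\le0$. So $x_t\in\mathcal F$. Also $\|x_t-y_t\|\le DU_t/\sigma$.

Let $i_t$ attain the maximum, and write $s_t=s(i_t,t)$. Define

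$$\tilde g_t:=g_t+\frac D\sigma\,\mathbf 1\{U_t>0\}\,\nabla h_{i_t}(y_{s_t}).$$

Since $\|\tilde g_t\|_*\le\kappa$, we may feed $\tilde g_t/\kappa$ to Algorithm 1. For $u\in\mathcal F$ we have $\ell_{i_t,t}(u)\le h_{i_t}(u)\le0$. Therefore

$$g_t\cdot(x_t-u)\ \le\ g_t\cdot(y_t-u)+\frac D\sigma U_t\ \le\ \tilde g_t\cdot(y_t-u)+\frac{\beta D}{2\sigma}\|y_t-y_{s_t}\|^2.$$

The first terms on the right sum to at most $2\kappa\sqrt{BT}$. For the second terms, split the rounds by their residue modulo $\tau$. Within one class, the intervals $[s_t,t]$ have disjoint interiors. Hence

$$\sum_t\|y_t-y_{s_t}\|^2\le\tau\,V_2(y)=O(\tau B\log^2T).\qquad\square$$

## 5 Conclusion

We showed that the trajectories available to an optimal online learner are governed by the tail behavior of martingales in its decision set. In particular, the $\sqrt T$ large oscillations of gradient descent can be reduced to logarithmically many, and no further.

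Two questions remain open. The first is whether an efficient player can attain the optimal quadratic variation $O(\log T\log\log T)$. The second is whether Theorem 3.1 has an analogue for bandit feedback.
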